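# Lower bounds for projection pursuit transport under every choice of directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The projection pursuit Monge map (PPMM) replaces a $d$-dimensional transport problem by a sequence of one-dimensional problems along adaptively chosen directions. Its authors state that $O(d)$ iterations suffice. We prove three lower bounds that hold for every choice of directions, even one made with hindsight.

First, take two independent standard Gaussian samples of size $n$, with $\log n\le d\le n$. Perturb each one-dimensional look-up table by fresh Gaussian noise of standard deviation at least $\sqrt{\log n}/d$. With high probability, reducing the Wasserstein distance between the samples by a fixed fraction then takes $\Omega(n/\log n)$ iterations.

Second, consider the unperturbed algorithm in the large-sample limit. Moving Gaussian noise to within distance $c/\sqrt d$ of an explicit smooth radial target takes $\Omega(2^d)$ iterations.

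Third, take a standard Gaussian target and sources of relative entropy at most one. For large $d$, the optimal worst-case number of population iterations for $W_1$ accuracy $\varepsilon\le1/d$ is $\varepsilon^{-\Theta(d)}$.

## 1 Introduction

Optimal transport maps are used to turn noise into data, to transfer colors and to compare samples. Computing one between two samples of size $n$ by linear programming takes roughly cubic time, whereas on the line it takes one sort. Projection-based methods exploit this difference. They project both samples onto a direction, move the source until the projections agree, and repeat. The directions may be random [17], or several updates may be averaged [3].

Meng et al. [15] proposed to choose each direction by the sliced average variance estimator (SAVE). They report that the resulting method, PPMM, converges in $K=O(d)$ iterations, and they compare its running time with that of exact solvers. Their Theorem 3 asserts, under conditions on the tails and on SAVE, that $K\ge Cd$ iterations give a consistent estimate as $n\to\infty$. We ask how small $K$ could be if SAVE were replaced by the best possible rule.

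Earlier results do not answer this question. Convergence is known for standard Gaussian targets [5, 6, 17] and under compactness and critical-point assumptions [14]. Rates are known for Gaussian sources with an isotropic Gaussian target [19]. Cozzi and Santambrogio [6] showed that the continuous-time sliced flow need not produce the optimal map.

The closest lower bound that we know is due to Draxler et al. [8]. Exact Gaussianization of a generic Gaussian needs at least $(d+1)/2$ random orthonormal bases. A good rule avoids this bound, because the $d$ principal axes suffice.

It is also known that distant distributions can have uniformly close projections [2, 16]. This makes the first iteration slow. However, the triangle inequality allows the largest projected discrepancy to double at each iteration. On its own, such a gap therefore gives a bound that is only logarithmic in the size of the gap.

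**An illustrative example.** Let the source be standard Gaussian, and let the target have density
$$1+\tfrac12\sin\Big(\tfrac{\sqrt3}{2}\|x\|^2-\tfrac{\pi d}{6}\Big)$$
with respect to the source. The optimal map is the monotone rearrangement of the radius, so the problem is essentially one-dimensional. Yet every linear projection of the target is exponentially close to Gaussian. Theorem 2 shows that every sequence of at most $2^{d-1}/400$ directions leaves an error of at least $1/(100\sqrt{3d})$. In dimension $50$, this is more than $10^{12}$ iterations.

**Our contributions.** Our main result, Theorem 1, shows that the iteration count must grow almost linearly with the sample size when the look-up tables are slightly perturbed. It holds for two samples from the same standard Gaussian distribution. Theorems 2 and 3 concern the unperturbed algorithm in the large-sample limit. They show that no rule removes the curse of dimensionality, whether the Gaussian is the source or the target. In the latter case we determine the optimal iteration count, at high accuracy, up to a constant in the exponent.

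## 2 Problem setup and methodology

**Optimal transport map and Wasserstein distance.** Write $p_X$ and $p_Y$ for the source and target, $\phi^*$ for the optimal map under quadratic cost, and $W_p$ for the Wasserstein distance. The norm $\|\cdot\|$ is Euclidean on vectors and Frobenius on matrices. We identify an $n\times d$ matrix with the empirical distribution of its rows. Thus
$$W_2(\mathbf X,\mathbf Y)=n^{-1/2}\min_\Pi\|\mathbf X-\Pi\mathbf Y\|,$$
where $\Pi$ ranges over permutation matrices.

Let $\gamma_m$ be the standard Gaussian distribution on $\mathbb R^m$. Let $p^\xi$ be the projection of a distribution $p$ onto a unit vector $\xi$. Let $H(p)$ be the relative entropy of $p$ with respect to the standard Gaussian of the same dimension. The inequalities of Pinsker and Talagrand [18] state that
$$\int|dp-d\gamma_m|\le\sqrt{2H(p)},\qquad W_2(p,\gamma_m)\le\sqrt{2H(p)}.\tag{1}$$
The letters $c$ and $C$ denote positive absolute constants.

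**Projection pursuit on samples.** We leave the directions free and allow a perturbation of the look-up table.

> **Algorithm 1** Projection pursuit transport with arbitrary directions
>
> **Input:** $\mathbf X^{[0]}=\mathbf X$ and $\mathbf Y$ in $\mathbb R^{n\times d}$, a noise level $\sigma\in[0,1)$, and noise vectors $z_1,z_2,\ldots\in\mathbb R^n$. Put $\rho=\sqrt{1-\sigma^2}$.
>
> For $k=1,\ldots,K$:
>
> (a) Choose a unit vector $\xi_k$.
>
> (b) Form the table $t_k=\operatorname{sort}(\rho\mathbf Y\xi_k+\sigma z_k)$. Find a permutation matrix $\Pi_k$ with $\mathbf X^{[k-1]}\xi_k=\Pi_k\operatorname{sort}(\mathbf X^{[k-1]}\xi_k)$.
>
> (c) Set $\mathbf X^{[k]}=\mathbf X^{[k-1]}(I_d-\xi_k\xi_k^\top)+\Pi_kt_k\xi_k^\top$.
>
> **Output:** $\mathbf X^{[K]}$ and the distance estimate $\widehat W=n^{-1/2}\|\mathbf X^{[K]}-\mathbf X\|$.

A *run* is any choice of the directions and of the way ties are broken. It may depend on both samples and on all the noise, including future noise. PPMM is the case $\sigma=0$ with SAVE directions. The factor $\rho$ preserves the variance of a standardized table.

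**Population runs.** Starting from $p_0=p_X$, the $k$th update is
$$x\mapsto x+\big(T_k(\xi_k^\top x)-\xi_k^\top x\big)\xi_k,$$
where $T_k$ is the increasing map from $p_{k-1}^{\xi_k}$ to $p_Y^{\xi_k}$. We write $\phi^{(k)}$ for the composition of the first $k$ updates and $p_k$ for the image of $p_X$ under it. Population runs involve no noise.

**The method.** Standard Gaussian distributions factorize along every direction. An iteration can therefore move the source away from a Gaussian only by as much as its look-up table differs from a Gaussian table. We apply this principle to a single point in Theorem 2 and to the whole $n\times d$ matrix in Theorem 1.

For the matrix there is a further difficulty. Sorting is discontinuous, so a finite net of directions does not approximate all runs. We also record how near-ties were resolved, and show that near-ties are rare enough to pay for this record.

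## 3 Theoretical results

**Dependence on the sample size.** We first treat Algorithm 1 as a solver for the discrete problem of moving $\mathbf X$ onto $\mathbf Y$.

**Assumption 1.** We have $2\le d\le n$ and $0<\sigma<1$. All entries of $\mathbf X,\mathbf Y,z_1,z_2,\ldots$ are independent standard Gaussian variables.

Define
$$\ell=d\log n+\sigma^{-1}(\log n)^{3/2}.$$
The first term accounts for the choice of a direction, and the second for the contents of a table.

**Theorem 1.** *Under Assumption 1, with probability at least $1-C/n$, all runs of Algorithm 1 simultaneously satisfy:*

*(a) $W_2(\mathbf X^{[K]},\mathbf Y)\ge W_2(\mathbf X,\mathbf Y)-C\sqrt{K\ell/n}$ for $1\le K\le n$;*

*(b) $W_2(\mathbf X^{[K]},\mathbf Y)\ge\frac12\sqrt d\,n^{-1/d}$ for $0\le K\le c\,nd/\ell$.*

Suppose that $d\ge\log n$ and $\sigma\ge\sqrt{\log n}/d$. Then $\ell\le2d\log n$. Part (a), together with part (b) at $K=0$, gives
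$$\frac{W_2(\mathbf X^{[K]},\mathbf Y)}{W_2(\mathbf X,\mathbf Y)}\ge1-C\sqrt{\frac{K\log n}{n}}.$$
A fixed relative improvement thus needs $\Omega(n/\log n)$ iterations. Each iteration, as written, costs at least $nd$ operations. The total is $\Omega(n^2d/\log n)$, within a logarithm of the cost of directly computing all pairwise distances.

Much smaller perturbations still give nontrivial bounds, since
$$\frac{nd}{\ell}\ge\frac12\min\Big\{\frac n{\log n},\ \frac{n\sigma d}{(\log n)^{3/2}}\Big\}.$$
This is much larger than $d$ whenever $d\ll n/\log n$ and $\sigma\gg(\log n)^{3/2}/n$. For comparison, neighboring entries in the bulk of a table are about $1/n$ apart.

**Dependence on the dimension.** We next treat the algorithm as an estimator of the population map. For $\lambda\ge1$, define
$$h_\lambda(x)=\sin\Big(\frac\lambda2\|x\|^2-\frac d2\arctan\lambda\Big),\qquad K_\lambda=(1+\lambda^2)^{(d-1)/2}.$$

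**Theorem 2.** *Let $d\ge2$, $\lambda\ge1$ and $0<a\le1/2$. Let $p_X=\gamma_d$ and $p_Y=(1+ah_\lambda)\gamma_d$, which is a probability distribution.*

*(a) Every population run satisfies $\|\phi^{(K)}-\mathrm{id}\|_{L^2(p_X)}\le aK\sqrt{8/K_\lambda}$.*

*(b) If $0\le K\le K_\lambda/400$, every population run satisfies*
$$\|\phi^{(K)}-\phi^*\|_{L^2(p_X)}\ge W_1(p_K,p_Y)\ge\frac a{50\lambda\sqrt d}.$$

*(c) Fix $K\le K_\lambda/400$ and $\varepsilon>0$. There is $\delta>0$ such that, whenever $W_2(\mathbf X,p_X)+W_2(\mathbf Y,p_Y)\le\delta$, every run of Algorithm 1 of length $K$ with $\sigma=0$ satisfies*
$$\widehat W\le aK\sqrt{8/K_\lambda}+\varepsilon,\qquad W_1(\mathbf X^{[K]},p_Y)\ge\frac a{50\lambda\sqrt d}-\varepsilon.$$

The illustrative example has $a=1/2$, $\lambda=\sqrt3$ and $K_\lambda=2^{d-1}$. After polynomially many iterations, the output is still exponentially close to the identity.

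By (c), for large $d$, $Cd$ iterations are inconsistent on a whole $W_2$-neighborhood of this pair. We do not claim that the pair meets the eigengap condition of [15]. The example shows that no direction rule can deliver the conclusion of [15, Theorem 3] for all smooth sub-Gaussian pairs with $C$ independent of $d$.

Smoothness helps only slowly. Given $K\ge1$ and an integer $s\ge0$, take $\lambda=(400K)^{1/(d-1)}$ and $a=\lambda^{-s}/2$. The target density and its derivatives up to order $s$ are then bounded in terms of $d$ and $s$ alone. The error after $K$ iterations is nevertheless at least $c_{d,s}K^{-(s+1)/(d-1)}$.

**The optimal order for a Gaussian target.** Let $K^*(d,\varepsilon)$ be the least $K$ with the following property. For the target $\gamma_d$ and every source with $H(p_X)\le1$, some population run of length $k\le K$ has $W_1(p_k,\gamma_d)\le\varepsilon$.

**Theorem 3.** *There are absolute constants $d_0$ and $C$ such that, for $d\ge d_0$ and $0<\varepsilon\le1/d$,*
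$$\varepsilon^{-d/100}\le K^*(d,\varepsilon)\le\varepsilon^{-Cd}.$$

Several ingredients come from earlier work. The entropy chain rule is the standard tool for proving convergence to a Gaussian [5, 12, 17], and [6] contains a continuous-time entropy inequality for general targets. The cycle expansion in Lemma 2 comes from work on correlated databases [10, 13], and related estimates for permutation mixtures appear in [11]. Lemma 1 is analogous to Burke's output theorem [4]. Approximation of radial functions by ridge functions was studied in [7], and oscillating radial functions serve as hard instances in [9]. The upper bound in Theorem 3 is a routine combination of entropy decrease with a quantitative Cramér–Wold argument, as in [2].

## 4 Extensions

The bound on $W_1$ in Theorem 2(b) uses only that $H(p_k)$ grows by at most $a^2/K_\lambda$ per iteration. It therefore extends in two ways.

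First, it covers damped updates and the sliced method [3]. These take a convex combination of the identity and several one-direction updates computed from $p_{k-1}$. Each of these maps is the gradient of a convex function. For such maps $\phi_i$ and convex weights $w_i$, convexity along generalized geodesics [1, Propositions 9.3.2 and 9.3.9] gives
$$H\Big(\big(\textstyle\sum_iw_i\phi_i\big)_\#p\Big)\le\sum_iw_iH\big((\phi_i)_\#p\big).$$
The same iteration bound follows, however many slices are used.

Second, an iteration may match an entire $r$-dimensional projection by any transport map, leaving the orthogonal coordinates fixed. Lemma 4 and equation (5) below apply to subspaces with the same proofs. The bound then holds with $K_\lambda=(1+\lambda^2)^{(d-r)/2}$, which is exponential even for $r=\lfloor d/2\rfloor$.

Two questions remain open. We have not proved Theorem 1 for $\sigma=0$. We also have not proved that some rule attains its nearly linear iteration count when $n$ is much larger than $d$.

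## A Appendix

### A.1 Proof of Theorem 1

By increasing $C$, we may assume that $n$ is large. Let $\mathsf S$ be the law of a sorted standard Gaussian vector in $\mathbb R^n$, and let $\varphi$ be the standard normal density. We use Gaussian concentration: a 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

Fix unit vectors $\theta_1,\ldots,\theta_K$ and permutation matrices $R_1,\ldots,R_K$. Given a matrix $\mathbf U_0$ and tables $u_1,\ldots,u_K$, define
$$s_k=\operatorname{sort}(\mathbf U_{k-1}\theta_k),\qquad \mathbf U_k=\mathbf U_{k-1}(I_d-\theta_k\theta_k^\top)+P_kR_ku_k\theta_k^\top.\tag{2}$$
Here $P_k$ is the permutation matrix with $\mathbf U_{k-1}\theta_k=P_ks_k$, with ties broken by row index.

**Lemma 1.** *Let $\mathbf U_0\sim\gamma_{nd}$ and $u_1,\ldots,u_K\sim\mathsf S$ be independent. For every Borel set $B$, every $\zeta>0$ and every $J\subseteq\{1,\ldots,K\}\times\{1,\ldots,n-1\}$,*
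$$\mathbb P\big(\mathbf U_K\in B,\ s_{k,i+1}-s_{k,i}\le\zeta\text{ for all }(k,i)\in J\big)\le(n\zeta)^{|J|}\gamma_{nd}(B).$$

*Proof.* Suppose that $\mathbf U_{k-1}$ is standard Gaussian and independent of $s_1,\ldots,s_{k-1}$. Then $\mathbf U_{k-1}(I_d-\theta_k\theta_k^\top)$, $P_k$ and $s_k$ are independent, $P_k$ is uniform, and $s_k\sim\mathsf S$. Since $P_kR_k$ is also uniform, $P_kR_ku_k$ is a standard Gaussian vector. Hence $\mathbf U_k$ is standard Gaussian and independent of $s_1,\ldots,s_k$. By induction, $s_1,\ldots,s_K,\mathbf U_K$ are independent and $\mathbf U_K\sim\gamma_{nd}$.

It remains to bound the probability that $m$ specified gaps of $s\sim\mathsf S$ are at most $\zeta$. The density of $s$ is $n!\prod_i\varphi(s_i)$ on increasing vectors. Integrate out the upper endpoints of these gaps, starting from the largest. Each integration contributes at most $\zeta$. The other $n-m$ ordered variables contribute $1/(n-m)!$. The probability is at most $\zeta^mn!/(n-m)!\le(n\zeta)^m$. ∎

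**Lemma 2.** *For $y\in\mathbb R^n$ and $z\sim\gamma_n$, the law of $\operatorname{sort}(\rho y+\sigma z)$ has a density $L_y$ with respect to $\mathsf S$. The norm $\Lambda(y)=\|L_y\|_{L^2(\mathsf S)}$ satisfies*
$$\int\Lambda\,d\gamma_n\le\exp\big(C\sigma^{-1}(\log n)^{3/2}\big).$$

*Proof.* Let $M_r(u,\cdot)$ be the density of $N(ru,1-r^2)$ with respect to $\gamma_1$. This is the Mehler kernel, whose integral operator on $L^2(\gamma_1)$ is self-adjoint with eigenvalues $1,r,r^2,\ldots$. The square of the operator $M_\rho$ is $M_{\rho^2}$. Summing over permutations $\pi$, we obtain
$$L_y(t)=\frac1{n!}\sum_\pi\prod_iM_\rho(y_{\pi(i)},t_i),\qquad \Lambda(y)^2=\frac1{n!}\sum_\pi\prod_iM_{\rho^2}(y_i,y_{\pi(i)}).$$

Put $b=2\sqrt{\log n}$ and $w(u)=\min\{1,b^2/u^2\}$. Let $D$ be the operator with kernel $\sqrt{w(u)}\,M_{\rho^2}(u,v)\sqrt{w(v)}$. It is positive semidefinite and has norm at most one. Since $M_{\rho^2}(u,u)\varphi(u)\le(2\pi(1-\rho^4))^{-1/2}$ and $1-\rho^4\ge\sigma^2$, for every $j\ge1$,
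$$\operatorname{tr}D^j\le\operatorname{tr}D\le\frac{4b}{\sqrt{2\pi}\,\sigma}\le\tau:=\lceil2b/\sigma\rceil.$$

Now integrate $\Lambda(y)^2\prod_iw(y_i)$. A cycle of length $j$ contributes a factor $\operatorname{tr}D^j$, so
$$\int\Lambda(y)^2\prod_iw(y_i)\,d\gamma_n(y)\le\frac1{n!}\sum_\pi\tau^{\operatorname{cycles}(\pi)}=\binom{n+\tau-1}{n}\le(n+1)^\tau.$$
For $Z\sim\gamma_1$ we have $\mathbb P(|Z|>b)\le n^{-2}$, and hence $\mathbb E[Z^2\mathbf 1_{|Z|>b}]\le\sqrt3/n$. Thus $\mathbb E[1/w(Z)]\le1+1/n$. The Cauchy–Schwarz inequality gives $(\int\Lambda\,d\gamma_n)^2\le e(n+1)^\tau$. ∎

The next lemma says that no short run reaches a set of very small Gaussian measure. Write $B^+$ for the closed $1/n$-neighborhood of a set $B$ of matrices.

**Lemma 3.** *There are an absolute constant $C_1\ge1$ and an event $\mathcal G$ of probability at least $1-2/n$ with the following property. For $0\le K\le n$ and every closed set $B$ determined by $\mathbf Y$,*
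$$\mathbb P\big(\mathcal G\text{ holds and some run has }\mathbf X^{[K]}\in B\ \big|\ \mathbf Y\big)\le2e^{C_1K\ell}\gamma_{nd}(B^+)^{1/2}.$$

*Proof.* Put $\eta=n^{-10}/200$ and $\zeta=48n^3\eta$. Choose an $\eta$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le(3/\eta)^d$. Let $\mathcal G$ be the event that $\|\mathbf X\|,\|\mathbf Y\|,\|z_1\|,\ldots,\|z_n\|$ are all at most $2n$ and that
$$\max_{\theta\in\mathcal N}\Lambda(\mathbf Y\theta)\le\Lambda_*:=n|\mathcal N|\int\Lambda\,d\gamma_n.\tag{3}$$
By concentration and Markov's inequality, $\mathbb P(\mathcal G^c)\le(n+2)e^{-n^2/2}+1/n\le2/n$. By Lemma 2, $|\mathcal N|\Lambda_*\le e^{C_1\ell}$.

*Step 1: round the directions and keep the permutations.* Assume $\mathcal G$ and take any run. Choose $\theta_k\in\mathcal N$ within $\eta$ of $\xi_k$. Set
$$u_k=\operatorname{sort}(\rho\mathbf Y\theta_k+\sigma z_k),\qquad\mathbf U_0=\mathbf X,\tag{4}$$
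and $\mathbf U_k=\mathbf U_{k-1}(I_d-\theta_k\theta_k^\top)+\Pi_ku_k\theta_k^\top$, using the permutations $\Pi_k$ of the given run.

We have $\|t_k\|\le4n$ and $\|\mathbf X^{[k]}\|\le2n+4nk\le6n^2$. Sorting is 1-Lipschitz, so $\|t_k-u_k\|\le2n\eta$. Moreover,
$$\begin{aligned}\mathbf X^{[k]}-\mathbf U_k={}&(\mathbf X^{[k-1]}-\mathbf U_{k-1})(I_d-\theta_k\theta_k^\top)+\mathbf X^{[k-1]}(\theta_k\theta_k^\top-\xi_k\xi_k^\top)\\&+\Pi_kt_k(\xi_k-\theta_k)^\top+\Pi_k(t_k-u_k)\theta_k^\top.\end{aligned}$$
The error therefore grows by at most $18n^2\eta$ per iteration. It follows that
$$\|\mathbf X^{[k]}-\mathbf U_k\|\le18n^3\eta\le1/n,\qquad\|\mathbf X^{[k-1]}\xi_k-\mathbf U_{k-1}\theta_k\|\le\zeta/2.$$

*Step 2: record the near-ties.* Define $s_k$ and $P_k$ as in (2), and put $R_k=P_k^{-1}\Pi_k$. Then the matrices $\mathbf U_k$ obey (2). Let
$$J=\{(k,i):s_{k,i+1}-s_{k,i}\le\zeta\}.$$
If $(k,i)\notin J$, the $i$ smallest entries of $\mathbf X^{[k-1]}\xi_k$ and of $\mathbf U_{k-1}\theta_k$ occupy the same rows. Hence $R_k$ preserves $\{1,\ldots,i\}$.

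Call a triple $((\theta_k),J,(R_k))$ a *record* if every $\theta_k$ lies in $\mathcal N$ and $R_k$ preserves $\{1,\ldots,i\}$ whenever $(k,i)\notin J$. There are at most $n^{2m}$ sets $J$ of size $m$. Given $J$, the matrices $R_k$ permute within prescribed blocks, whose sizes $b_j$ satisfy $\sum_j(b_j-1)=m$. This leaves $\prod_jb_j!\le n^m$ choices. Thus at most $|\mathcal N|^Kn^{3m}$ records have $|J|=m$.

For a fixed record, apply (2) to the inputs (4). Let $\mathcal A$ be the event that $\mathbf U_K\in B^+$ and that all gaps indexed by $J$ are at most $\zeta$. We have shown that if $\mathcal G$ holds and some run ends in $B$, then $\mathcal A$ occurs for some record.

*Step 3: change the measure.* Condition on a value of $\mathbf Y$ satisfying (3), and fix a record. The inputs in (4) are independent. The matrix $\mathbf U_0$ has law $\gamma_{nd}$, and $u_k$ has density $L_{\mathbf Y\theta_k}$ with respect to $\mathsf S$. The Cauchy–Schwarz inequality and Lemma 1 give
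$$\mathbb P(\mathcal A\mid\mathbf Y)\le\Lambda_*^K(n\zeta)^{|J|/2}\gamma_{nd}(B^+)^{1/2}.$$
The sum over records is at most
$$(|\mathcal N|\Lambda_*)^K\gamma_{nd}(B^+)^{1/2}\sum_{m\ge0}(n^7\zeta)^{m/2}.$$
Since $n^7\zeta=0.24$, the series is at most $2$. ∎

**Proof of Theorem 1.** The function $F(\mathbf U)=\min_\Pi\|\mathbf U-\Pi\mathbf Y\|$ is 1-Lipschitz. Put $\bar F=\int F\,d\gamma_{nd}$, which depends only on $\mathbf Y$.

For (a), let $v_K=\sqrt{4(C_1+1)K\ell}$ and $B=\{F\le\bar F-v_K-1/n\}$. Concentration gives $\gamma_{nd}(B^+)\le e^{-v_K^2/2}$. The bound in Lemma 3 is then at most $2e^{-K\ell}$, whose sum over $K\ge1$ is at most $C/n$. Also $F(\mathbf X)\le\bar F+\sqrt{2\log n}$ with probability at least $1-1/n$. Outside the exceptional events, every run therefore has $F(\mathbf X^{[K]})\ge F(\mathbf X)-C\sqrt{K\ell}$. Dividing by $\sqrt n$ proves (a).

For (b), let $B=\{F\le\frac12\sqrt{nd}\,n^{-1/d}\}$. Since $\sqrt{nd}\,n^{-1/d}\ge\sqrt2$, the set $B^+$ is covered by $n!$ balls of radius $0.55\sqrt{nd}\,n^{-1/d}$. A ball of radius $r\sqrt N$ in $\mathbb R^N$ has volume at most $(r\sqrt{2\pi e})^N$, and so Gaussian measure at most $(r\sqrt e)^N$. Hence
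$$\gamma_{nd}(B^+)\le n^n\big(0.55\sqrt e\,n^{-1/d}\big)^{nd}\le e^{-nd/11}.$$
For $K\le nd/(44C_1\ell)$, the bound in Lemma 3 is at most $2e^{-nd/44}$. Summing over at most $n+1$ values of $K$ proves (b). ∎

### A.2 Proof of Theorem 2

**Lemma 4.** *If $H(p_X)$ and $H(p_Y)$ are finite, every population run satisfies*
$$H(p_k)\le H(p_{k-1})-H(p_{k-1}^{\xi_k})+H(p_Y^{\xi_k}).$$

*Proof.* Split a point with law $p_{k-1}$ into its coordinate $S$ along $\xi_k$ and its orthogonal part $V$. By the chain rule,
$$H(p_{k-1})=H(p_{k-1}^{\xi_k})+\mathbb E\,H(\operatorname{Law}(V\mid S)),$$
$$H(p_k)=H(p_Y^{\xi_k})+\mathbb E\,H(\operatorname{Law}(V\mid T_k(S))).$$
The second expectation is at most the first, by convexity of $H$. Inductively, every $p_k$ has finite entropy. Its projections are therefore atomless, and the next update is well defined. ∎

**Lemma 5.** *Let $H(p_X)$ and $H(p_Y)$ be finite, and fix $K$. Consider a sequence of inputs whose empirical laws converge in $W_2$ to $p_X$ and $p_Y$. On these inputs, consider runs with $\sigma=0$ whose directions converge to $\xi_1,\ldots,\xi_K$. Then the empirical law of the row pairs $(x_i^{[0]},x_i^{[K]})$ converges in $W_2$ to the law of $(X,\phi^{(K)}(X))$, where $X\sim p_X$.*

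*Proof.* Suppose the claim holds for $k-1$, and let $v_i$ be the table entry assigned to row $i$ at iteration $k$. The empirical law of the $v_i$ converges in $W_2$ to $p_Y^{\xi_k}$. Thus the empirical laws of $(x_i^{[0]},x_i^{[k-1]},v_i)$ are relatively compact in $W_2$.

Let $(X,\phi^{(k-1)}(X),V)$ have a limiting law. Monotonicity of a coupling on the line is preserved under weak limits. Hence $\xi_k^\top\phi^{(k-1)}(X)$ and $V$ are monotonically coupled. The first variable is atomless, so $V=T_k(\xi_k^\top\phi^{(k-1)}(X))$. This identifies the limit. Finally, $x_i^{[k]}$ is a linear function of $(x_i^{[k-1]},v_i)$ with convergent coefficients, which proves the claim for $k$. ∎

**Proof of Theorem 2.** We use
$$\int e^{i\lambda\|z\|^2/2}\,d\gamma_m(z)=(1+\lambda^2)^{-m/4}e^{i(m/2)\arctan\lambda}.\tag{5}$$
With $m=d$, this gives $\int h_\lambda\,d\gamma_d=0$, so $p_Y$ is a probability distribution. With $m=d-1$, it gives $|dp_Y^\xi/d\gamma_1-1|\le a/\sqrt{K_\lambda}$ for every $\xi$. Relative entropy is at most the $\chi^2$ divergence, so $H(p_Y^\xi)\le a^2/K_\lambda$. Summing Lemma 4 yields
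$$H(p_K)+\sum_{k=1}^KH(p_{k-1}^{\xi_k})\le a^2K/K_\lambda.\tag{6}$$

For (a), the $k$th update has $L^2$ displacement $W_2(p_{k-1}^{\xi_k},p_Y^{\xi_k})$. By (1), this is at most
$$\sqrt{2H(p_{k-1}^{\xi_k})}+a\sqrt{2/K_\lambda}.$$
Sum over $k$ and apply (6) and the Cauchy–Schwarz inequality.

For (b), Chebyshev's inequality gives $\gamma_d(\|x\|^2>4d)\le1/9$. Applying (5) at frequency $2\lambda$, we obtain, for every phase $\omega$,
$$\int_{\|x\|\le2\sqrt d}\sin^2\Big(\frac\lambda2\|x\|^2+\omega\Big)\,d\gamma_d\ge\frac12-\frac1{2\sqrt5}-\frac19>0.16.\tag{7}$$
Let $f(x)=h_\lambda(x)\min\{1,(3-\|x\|/\sqrt d)_+\}$. Then $|f|\le1$, and $f$ is $4\lambda\sqrt d$-Lipschitz. By (7), $\int f\,d(p_Y-\gamma_d)\ge0.16a$. By (1) and (6),
$$\Big|\int f\,d(p_K-\gamma_d)\Big|\le a\sqrt{2K/K_\lambda}\le0.08a.$$
Hence $W_1(p_K,p_Y)\ge0.08a/(4\lambda\sqrt d)$. The first inequality in (b) holds because $(\phi^{(K)}(X),\phi^*(X))$ is a coupling of $p_K$ and $p_Y$.

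If (c) failed, there would be violating runs on inputs that converge to $p_X$ and $p_Y$. Along a subsequence, their directions converge. Lemma 5 would then contradict (a) or (b). ∎

### A.3 Proof of Theorem 3

In this subsection, $A$ denotes a factor of size at most $e^{Cd}\varepsilon^{-C}$, which may change between occurrences. For every fixed $\alpha>0$, we have $A\varepsilon^{\alpha d}\to0$ as $d\to\infty$, uniformly in $\varepsilon\le1/d$. We take $d$ large and put $R=\sqrt{8d}$ and $\beta=\varepsilon^{d/10}$.

**Lemma 6.** *There is a $C^2$ function $h$, supported in the ball of radius $R$, with $|h|\le1/2$ and $\int h\,d\gamma_d=0$, such that:*

*(i) its first and second derivatives are bounded by $A$;*

*(ii) $W_1((1+h)\gamma_d,\gamma_d)\ge3\varepsilon$;*

*(iii) for every two-dimensional subspace $V$ and every $v\in V$,*
$$\Big|\int_{V^\perp}h(v+z)\,d\gamma_{d-2}(z)\Big|\le\kappa:=A\varepsilon^{d/4}.$$

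*Proof.* Let $\lambda=1/(240\varepsilon\sqrt d)$, so that $2\le\varepsilon^{-1/2}/240\le\lambda\le1/\varepsilon$. Let $\chi$ be the indicator of $[-3d,3d]$ convolved $d$ times with the uniform density on $[-1,1]$. Then $\chi=1$ on $[-2d,2d]$ and $\chi=0$ outside $[-4d,4d]$. Also $0\le\chi\le1$, $|\chi'|,|\chi''|\le1$, and $|\widehat\chi(t)|\le6d\min\{1,|t|^{-d}\}$. Set
$$h(x)=\tfrac12\chi(\|x\|^2/2)\sin(\lambda\|x\|^2/2+\omega).$$
Replacing $\omega$ by $\omega+\pi$ changes the sign of $h$, so some $\omega$ gives mean zero. Property (i) is immediate.

The function $h$ is $3\lambda\sqrt d$-Lipschitz, and $\int h^2d\gamma_d\ge0.04$ by (7). Using $h$ as a test function proves (ii).

By Fourier inversion and (5), the integral in (iii) has absolute value at most
$$\int|\widehat\chi(t)|\,\big(1+(\lambda+t)^2\big)^{-(d-2)/4}dt.$$
Splitting at $|t|=\lambda/2$ bounds this by $Cd(2/\lambda)^{(d-2)/2}\le A\varepsilon^{d/4}$. ∎

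**Lemma 7.** *Let $m_1,\ldots,m_k$ be positive continuous probability densities with respect to $\gamma_1$, with $H(m_j\gamma_1)\le\beta^2$. Let $\mathrm{id}+e_j$ be the increasing map from $\gamma_1$ to $m_j\gamma_1$. For unit vectors $\xi_j$, put $S_j(x)=x+e_j(\xi_j^\top x)\xi_j$. Then*
$$\Big|\int h\circ S_1\circ\cdots\circ S_k\,d\gamma_d\Big|\le A(k^2\kappa+k^3\beta^{5/2}).$$

*Proof. Step 1: one-dimensional estimates.* Put $u_j=\sqrt{m_j}-1$. Squared Hellinger distance is at most relative entropy, so $\|u_j\|_{L^2(\gamma_1)}\le\beta$. Let $G_j(s)=\int_{-\infty}^s(m_j-1)\,d\gamma_1$. Since $m_j-1=2u_j+u_j^2$,
$$|G_j|\le3\beta,\qquad|G_j(s)-G_j(t)|\le2\beta\sqrt{|s-t|}+\beta^2.$$
With $\Phi$ the normal distribution function, we have
$$\Phi(s+e_j(s))-\Phi(s)=-G_j(s+e_j(s)).$$
Also $\varphi\ge1/A$ on $[-R-3,R+3]$. For $|s|\le R+2$, these facts and Taylor's formula give
$$|e_j(s)|\le A\beta\le\tfrac12,\qquad|e_j(s)+G_j(s)/\varphi(s)|\le A\beta^{3/2}.$$
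Consequently $|e_j(s)-e_j(t)|\le A\beta^{3/2}$ whenever $|s|,|t|\le R+2$ and $|s-t|\le A\beta$.

Put $g_j=h\circ S_j-h$. By monotonicity and the bound on $e_l$, the inequality $\|S_lx\|\le r\le R+1$ implies $\|x\|\le r+1/2$. Thus $g_j$ and $g_j\circ S_l$ vanish outside the ball of radius $R+1$. On the ball of radius $R+2$, Lemma 6(i) gives
$$|g_j(x)-e_j(\xi_j^\top x)\,\xi_j^\top\nabla h(x)|\le A\beta^2.$$
It follows that, for all $j$ and $l$,
$$\|g_j\|_\infty\le A\beta,\qquad\|g_j\circ S_l-g_j\|_\infty\le A\beta^{3/2}.\tag{8}$$

*Step 2: expansion of the composition.* Regard $m_l$ and $u_l$ as functions of $\xi_l^\top x$. Norms and inner products below are those of $L^2(\gamma_d)$. The map $S_l$ sends a measure with density $f$ to the measure with density $(f\circ S_l^{-1})m_l$. Hence
$$V_lf=(f\circ S_l^{-1})\sqrt{m_l}$$
defines a unitary operator, with $V_l1=1+u_l$. By (8),
$$\|V_l^*g_j-g_j\|=\|V_lg_j-g_j\|\le\|g_j-g_j\circ S_l\|+\|g_j\|_\infty\|u_l\|\le A\beta^{3/2}.\tag{9}$$

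The image of $\gamma_d$ under $S_{j+1}\circ\cdots\circ S_k$ has density $(1+w_j)^2$, where
$$w_j=V_{j+1}\cdots V_k1-1=\sum_{i>j}V_{j+1}\cdots V_{i-1}u_i,\qquad\|w_j\|\le k\beta.$$
Since $h$ has mean zero, the integral in the lemma telescopes to $\sum_j\int g_j(1+w_j)^2d\gamma_d$. By (8), the term containing $w_j^2$ is at most $Ak^2\beta^3$ in absolute value. By (9) and unitarity,
$$\big|\langle g_j,V_{j+1}\cdots V_{i-1}u_i\rangle-\langle g_j,u_i\rangle\big|\le Ak\beta^{5/2}.$$
Finally, apply Lemma 6(iii) to a plane containing $\xi_i$ and $\xi_j$. The map $S_j$ acts within this plane and leaves the orthogonal coordinates fixed. Therefore $|\langle g_j,1\rangle|\le2\kappa$ and $|\langle g_j,u_i\rangle|\le2\kappa$. Summing over $i$ and $j$ proves the lemma. ∎

**Proof of Theorem 3.** *Lower bound.* Take $p_X=(1+h)\gamma_d$, which has $H(p_X)\le1/4$. Consider any population run of length $K\le\varepsilon^{-d/100}$. Write $p_{j-1}^{\xi_j}=m_j\gamma_1$ and $H_j=H(m_j\gamma_1)$. Each update divides the density relative to $\gamma_d$ by $m_j$ and composes it with a homeomorphism. Inductively, these densities and the $m_j$ are continuous and bounded between positive constants.

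We claim that $\sum_{j\le K}H_j<\beta^2$. Otherwise, let $k$ be the first index at which the partial sum reaches $\beta^2$. Put $\bar m_j=m_j$ for $j<k$ and $\bar m_k=1+t(m_k-1)$. By continuity, we can choose $t\in(0,1]$ so that $\sum_{j\le k}H(\bar m_j\gamma_1)=\beta^2$.

Define $S_j$ from $\bar m_j$ as in Lemma 7. For $j<k$, the map $S_j^{-1}$ is the $j$th update of the run. Thus the image of $\gamma_d$ under $S_1\circ\cdots\circ S_k$ has density
$$q(x)=\prod_{j\le k}\bar m_j\big(\xi_j^\top\phi^{(j-1)}(x)\big).$$
We have $(m_k-\bar m_k)\log\bar m_k\ge0$ and $\log q\le q-1$. Therefore
$$\beta^2\le\sum_{j\le k}\int m_j\log\bar m_j\,d\gamma_1=\int\log q\,dp_X\le\int(q-1)(1+h)\,d\gamma_d=\int hq\,d\gamma_d.$$
Lemma 7 now gives
$$1\le A\big(K^2\kappa\beta^{-2}+K^3\beta^{1/2}\big)\le A\varepsilon^{d/50},$$
which is false for large $d$. This proves the claim.

By (1), $W_1(p_K,p_X)\le\sum_j\sqrt{2H_j}\le\sqrt{2K}\,\beta\le\varepsilon$. Lemma 6(ii) then gives $W_1(p_K,\gamma_d)\ge2\varepsilon$.

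*Upper bound.* Fix $\delta\in(0,1)$. As long as some direction has $H(p_k^\xi)>\delta$, use it. By Lemma 4, this stops after at most $1/\delta$ iterations, at a distribution $p$ with $H(p^\xi)\le\delta$ for all $\xi$.

By (1), the second moment of $p$ is at most $6d$, and its characteristic function is uniformly within $\sqrt{2\delta}$ of that of $\gamma_d$. Convolve both distributions with $N(0,b^2I_d)$, where $b\le1$. Each moves by at most $b\sqrt d$ in $W_1$. By Fourier inversion, the resulting Lebesgue densities $f$ and $g$ satisfy $\|f-g\|_\infty\le\sqrt\delta\,b^{-d}$. Their second moments sum to at most $9d$. Hence, for every $T>0$,
$$W_1(p,\gamma_d)\le2b\sqrt d+\int\|x\|\,|f-g|\,dx\le2b\sqrt d+\frac{9d}T+T(2T/b)^d\sqrt\delta.$$
Take $b=\varepsilon/(6\sqrt d)$, $T=27d/\varepsilon$ and $\delta=\varepsilon^{Cd}$. Since $\varepsilon\le1/d$, each term is at most $\varepsilon/3$ when $C$ is large enough. ∎
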